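# The Simulation Cost of Exploiting Extensive-Form Structure in Iterated Empirical Game-Theoretic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical game-theoretic analysis (EGTA) estimates a game from simulated play. Konicki, Chakraborty, and Wellman argued that pooling simulations over a game tree lowers the uniform payoff error of the normal-form model by a factor $1/\sqrt c$, where $c$ measures how many profiles share data. Their analysis fixes the set of profiles in advance, whereas iterated EGTA chooses new strategies after seeing earlier estimates. We determine, up to logarithmic factors, the best possible gain under arbitrary adaptive strategy exploration. For a fixed number of players, $R$ iterations, and an average budget of $m$ runs per profile, the optimal worst-case ratio of errors is
$$\frac{1}{\sqrt c}\,\min\Big\{\sqrt R,\;1+(c/m)^{1/6}\Big\},$$
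where $c$ is the chance-weighted average number of profiles per leaf. The square-root gain therefore holds at every iteration when $m\ge c$, and gives way to a cube-root law beyond that point when there are many iterations. Our estimator may leave most profiles unsimulated, and its cost has no separate dependence on the depth or size of the tree. The matching lower bound holds for two players.

## 1 Introduction

*Empirical game-theoretic analysis* (EGTA) studies a game that is available only through a simulator (Wellman, 2006). The analyst estimates payoffs for a restricted set of strategy profiles, solves the resulting model, adds strategies, and repeats. A normal-form model estimates each profile separately. *Tree-exploiting EGTA* (TE-EGTA), due to Konicki, Chakraborty, and Wellman (2022), shares data among profiles that follow the same paths. Their main theorem compares high-probability bounds on the uniform errors of the two models and gives the ratio $\varepsilon_{TE}/\varepsilon_{NF}=1/\sqrt c$.

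The proof of that theorem treats the restricted set as independent of the data, and the iterative setting is addressed only by experiments. The distinction matters when data are shared. A strategy chosen because it looks good in the current model is evaluated partly on the runs that made it look good.

We determine the cost of this feedback. Suppose that exploration takes $R$ iterations and produces $K$ profiles. Let $W$ be the number of leaves these profiles allow, each weighted by Nature's contribution to its probability. For a fixed number of players, we prove that
$$\tilde\Theta\left(\frac{W}{\varepsilon^2}\,\min\left\{R,\;1+\sqrt{\frac{\varepsilon K}{W}}\right\}\right)\tag{1}$$
runs are necessary and sufficient to keep every payoff of every intermediate model within $\varepsilon$ of the truth. Here and below, tildes hide logarithmic factors. The normal-form model uses $\tilde\Theta(K/\varepsilon^2)$ runs. At $R=1$, (1) gives the square-root gain with $c=K/W$. With unrestricted adaptivity, it becomes $W/\varepsilon^2+\sqrt{WK}/\varepsilon^{3/2}$.

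Our estimator simulates a profile in bulk only when existing data cover it poorly. It also adds a small amount of data whenever an estimate is requested, which limits how much any one run can ever reveal. Balancing these two costs produces the exponent $3/2$. The lower bound uses many rarely reached subgames, each of which can be overfitted separately.

*Outline.* §2 gives the model and discusses earlier work. §3 presents the estimator. §4 states the main theorem and compares it with the original, and §5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Extensive-Form Games

**Tree structure and payoffs.** Consider a finite extensive-form game with $n$ players, Nature, and leaf set $T$. For a pure profile $\sigma$, let $T(\sigma)$ be the set of leaves that $\sigma$ *allows*, meaning that every player action on the path agrees with $\sigma$. Let $r_0(t)$ be the product of Nature's probabilities on the path to $t$. Reach probabilities and payoffs are
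$$r(t,\sigma)=r_0(t)\,\mathbf 1[t\in T(\sigma)],\qquad U_j(\sigma)=\sum_{t}r(t,\sigma)\,u_j(t).$$

A *run* of $\sigma$ uses fresh randomness and returns a leaf $t\sim r(\cdot,\sigma)$ together with a payoff sample $\bar u\in[0,1]^n$ of conditional mean $u(t)$. The estimator can test whether $t\in T(\sigma)$, but knows neither $r_0$ nor $u$. We use only these properties, so the tree may be a coarsened model of a larger game.

**Definition 1.** The *width* of a set $\hat\Sigma$ of pure profiles is
$$W(\hat\Sigma)=\sum_{t\in\bigcup_{\sigma\in\hat\Sigma}T(\sigma)}r_0(t).$$
Its *sharing factor* is $c=|\hat\Sigma|/W(\hat\Sigma)$.

If $N(t)$ profiles allow $t$, then $|\hat\Sigma|=\sum_t r_0(t)N(t)$. Thus $c$ is a weighted average of $N(t)$ over the allowed leaves. In particular, $c\ge c_0$ if every allowed leaf is shared by at least $c_0$ profiles.

**Running example.** In Game$_1$ of Konicki et al. (2022), Player 1 takes one of ten actions, Nature announces $A$ or $B$, and Player 2 responds to the announcement with one of ten actions. The set of all $1000$ pure profiles has width $100$, so $c=10$.

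### 2.2 Empirical Game-Theoretic Analysis

**Iterated model construction.** In iteration $s$, an *exploration rule* selects a restricted set $\hat\Sigma_s\supseteq\hat\Sigma_{s-1}$, which is a product of sets of pure strategies. The *estimator* then runs profiles of its choice from $\hat\Sigma_s$ and publishes payoffs $\hat U_j(\sigma)$ for all $\sigma\in\hat\Sigma_s$.

The rule may depend arbitrarily on earlier published payoffs, on the true game, and on private randomness. It does not see the estimator's raw data. This covers policy-space response oracles (PSRO) (Lanctot et al., 2017), with any solver applied to the published payoffs and any best-response method that uses its own simulations.

**Definition 2.** Let $\mathcal C(K,W,R)$ be the class of $n$-player games and rules for which there are always at most $R$ iterations, at most $K$ profiles, and width at most $W$. An estimator is *$(\varepsilon,\delta)$-accurate* on the class if, for each member, with probability at least $1-\delta$ every payoff published in every iteration is within $\varepsilon$ of its true value.

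Every intermediate model is then a *uniform $\varepsilon$-approximation* in the sense of Areyan Viqueira et al. (2019). The estimator is given the bounds $K,W,R$.

**Game model estimation.** Normal-form EGTA averages $m$ fresh runs for each profile. By Hoeffding's inequality and a union bound, it is $(\varepsilon_{NF},\delta)$-accurate under every rule, where
$$\varepsilon_{NF}=\sqrt{\ln(2nK/\delta)/(2m)}.$$

Konicki et al. (2025) develop tree-exploiting PSRO further, and Zhang and Sandholm (2021) certify equilibria from black-box play. Sharing trajectories among a *fixed* set of policies goes back at least to Kearns et al. (1999). Dann et al. (2023) and Chen et al. (2024) give instance-dependent bounds for that problem in tabular Markov decision processes.

For a fixed set, standard optimal-design arguments (Kiefer and Wolfowitz, 1960) show that width is the right parameter. We record this as a baseline.

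**Proposition 1.** *Fix a game and a set $\hat\Sigma$ of size $K$ and width $W$, and let $c=K/W$. Let $r_{\min}$ be the least positive value of $r_0$ on an allowed leaf.*

*(a) As $m\to\infty$, a total of $mK$ runs suffices for uniform error $(1+o(1))\,\varepsilon_{NF}/\sqrt c$ with probability at least $1-\delta$.*

*(b) Let $\varepsilon\le r_{\min}/12$. Suppose an estimator has uniform error at most $\varepsilon$ with probability at least $3/4$, for every assignment of Bernoulli payoffs to the leaves. Then for some assignment it uses at least $W/(54\varepsilon^2)$ runs in expectation.*

Konicki et al. (2022) define $c$ by counting profiles that share the *first edge* of a path. That count can overstate the gain. In the running example, fix Player 1's action, and give Player 2 $K$ actions and $K$ strategies that differ at both information sets. All $K$ profiles share their first edge. Yet $W=K$, so by part (b) every estimator needs $\Omega(K/\varepsilon^2)$ runs. We therefore use Definition 1 throughout.

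**Adaptive data analysis.** Dwork et al. (2015) initiated the study of answering $k$ adaptively chosen bounded queries about one fixed distribution. For accuracy $\alpha$, Bassily et al. (2016) used $\tilde O(\sqrt k/\alpha^2)$ samples, while the lower bound is $\Omega(\sqrt k/\alpha)$ (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Gribelyuk et al. (2026) recently closed this gap with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples.

That result is the closest to ours, but it does not yield (1). In EGTA the available sampling distributions are themselves selected adaptively, and the estimator must decide which of them to sample. Moreover, the importance weights between profiles are not bounded in terms of $W$. The answer is also different: even at $W=2$, the cost of adaptivity is $\sqrt K/\varepsilon^{3/2}$ rather than $\sqrt K/\varepsilon$.

## 3 Tree-Exploiting Estimation under Adaptive Exploration

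We use the parameters
$$k=\Big\lceil\frac{11nK}{\varepsilon}\Big\rceil,\qquad \gamma=\Big\lceil\sqrt{\frac{\varepsilon nK}{W}}\Big\rceil,\qquad A=300L^{3/2},\qquad \lambda=\Big\lceil\frac{256A^2}{\varepsilon}\Big\rceil,$$
where $L$ is the least positive integer with $2^L\ge16k^2\lambda\gamma/\delta$. Since $\lambda$ is polynomial in $L$, we have $L=O(\log(2nK/(\varepsilon\delta)))$.

### 3.1 Game Model Estimation

Consider independent trials, each of which either runs a possibly random profile or does nothing. The *exposure* $x(t)$ is the expected number of runs whose profile allows $t$. It is known to the estimator.

Put $\bar u_0=1$. For a damping constant $\Lambda>0$ and $j\in\{0,\dots,n\}$, define
$$Y_j(\sigma)=\sum_{\text{runs }(t,\bar u)}\frac{\mathbf 1[t\in T(\sigma)]\,\bar u_j}{x(t)+\Lambda},\qquad b(\sigma)=\sum_t r(t,\sigma)\frac{\Lambda}{x(t)+\Lambda}.\tag{2}$$
This is the balance heuristic of Veach and Guibas (1995), with a damped denominator as in Neu (2015). The *deficit* $b(\sigma)$ is a form of the coverage objective of Amortila et al. (2024). It controls both bias and variance.

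**Proposition 2.** *We have $\mathbb E Y_0(\sigma)=1-b(\sigma)$, and $0\le U_j(\sigma)-\mathbb EY_j(\sigma)\le b(\sigma)$ for $j\ge1$. For every $j\ge0$, the second moments of the trials' contributions to $Y_j(\sigma)$ sum to at most $b(\sigma)/\Lambda$.*

Thus $1-Y_0(\sigma)$ tests whether $\sigma$ is well covered, without any need to simulate $\sigma$. When there are few iterations, it suffices to apply this test to new data each time.

> **Fresh** (one iteration)
>
> Set $\Lambda=32L/\varepsilon$ and $B=\lceil16\Lambda W/\varepsilon\rceil$. Let $F$ be the set of new profiles. While $F\ne\emptyset$:
>
> 1. Make $B$ runs, each of an independent uniformly random profile in $F$. Compute the sums $Y_j(\sigma)$ from these runs alone.
> 2. For each $\sigma\in F$ with $1-Y_0(\sigma)\le\varepsilon/4$, publish $\hat U_j(\sigma)=Y_j(\sigma)$ for all players and remove $\sigma$ from $F$.

### 3.2 Protecting Reused Runs

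When there are many iterations, we must reuse data. We isolate the required statistical tool.

There are $L$ *folds*, each containing $M$ *seeds* $\omega_a^\ell$. All seeds are independent and uniform on $[0,1]$. An analyst asks $k$ queries, choosing each from earlier answers and independent private randomness. Query $i$ is a tuple of measurable functions $\phi_{i,a}:[0,1]\to\mathbb R$ for $a\le M$. Its value is $\theta_i=\sum_a\int\phi_{i,a}$. For every sequence of answers, we require
$$\text{(V)}\quad\sum_a\int\phi_{i,a}^2\le1\ \text{ for all }i,\qquad\qquad\text{(S)}\quad\sum_i\phi_{i,a}(\omega)^2\le\frac1L\ \text{ for all }a,\omega.$$
Condition (V) bounds the variance of one query. Condition (S) bounds the lifetime use of one seed.

> **Cascade**
>
> Set $\tau=256\sqrt L$ and $w(g)=\min\{2,\max\{0,1+g\}\}$. Initially all $g_a^\ell=0$. On query $\phi$:
>
> 1. Set $y^0=0$ and $y^\ell=\sum_a w(g_a^\ell)\phi_a(\omega_a^\ell)+\xi^\ell$ for $1\le\ell\le L$. Each $\xi^\ell$ is a fresh centered Gaussian of variance $400$, clipped to $[-\tau/4,\tau/4]$.
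> 2. For $0\le\ell<L$, let $d^\ell$ be $(y^{\ell+1}-y^\ell)/\tau$ rounded toward zero.
> 3. Put $e^0=e^L=0$, and $e^\ell=d^\ell$ for the other $\ell$. For $1\le \ell\le L$, set $\eta^\ell=\frac{\tau}{12}(e^\ell-\frac12e^{\ell-1})$ and add $\eta^\ell\phi_a(\omega_a^\ell)$ to each $g_a^\ell$.
> 4. Return $\tau\sum_{\ell=0}^{L-1}d^\ell$.

**Proposition 3.** *Suppose that $2^L\ge4kM/\delta$ and that (V) and (S) hold. With probability at least $1-\delta$, every answer of Cascade is within $300L^{3/2}$ of the value of its query.*

The underlying scheme appears in Gribelyuk et al. (2026). It uses a hierarchy of reweighted samples, differential privacy shows that good weights exist, and corrections become rarer up the hierarchy. We need a version for sums of differently distributed terms, in which a bound for each seed replaces the total number of queries, and we prove this version in full. The accounting by individual seeds is in the spirit of Feldman and Zrnic (2021), and the use of mutual information follows Russo and Zou (2016).

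### 3.3 Reusing Runs across Iterations

We call an index $a\le M$ a *slot*. To *open* a slot for $\sigma$ at rate $p$ is to do the following in each fold: use the slot's seed to toss a coin of bias $p$ and, on heads, to generate a run of $\sigma$. The exposure $x(t)$ of each fold is the sum of the rates of the open slots whose profiles allow $t$. We use (2) with $\Lambda=\lambda\gamma$.

> **Ask**$(\sigma,j,\beta)$
>
> 1. Open $\lambda$ new slots for $\sigma$ at rate $1/\gamma$.
> 2. Let $\phi_a$ be $\sqrt{\lambda/\beta}$ times the contribution of slot $a$ to $Y_j(\sigma)$, viewed as a function of its seed. Unopened slots contribute zero.
> 3. Return $\sqrt{\beta/\lambda}$ times Cascade's answer to $\phi$.

> **Reuse** (one new profile $\sigma$; all slots and the state of Cascade persist)
>
> 1. Set $\beta=1$.
> 2. While $\beta>\varepsilon/2$: if $1-\mathrm{Ask}(\sigma,0,\beta)\le3\beta/8$, halve $\beta$; otherwise open a *batch* of $\lambda\gamma$ new slots for $\sigma$ at rate $1$.
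> 3. Publish $\hat U_j(\sigma)=\mathrm{Ask}(\sigma,j,\beta)$ for each player $j$.

Reuse stops if it would exceed $k$ calls to Ask in total. For each call we reserve in advance $\lambda$ slots of rate $1/\gamma$, and $\lambda\gamma$ slots for a possible batch. Hence $M=k\lambda(1+\gamma)$. Neither Fresh nor Reuse revises a published payoff.

Each query that involves a leaf raises its exposure by $\lambda/\gamma$, so later queries put less weight on old runs there. The sum of the squared weights is controlled by the product of this increment and the damping $\lambda\gamma$, which does not depend on $\gamma$. The increments cost about $nK\lambda/\gamma$ runs, and the batches cost about $W\lambda\gamma/\varepsilon$. Our choice of $\gamma$ balances the two.

## 4 Optimal Payoff Estimation: Theoretical Results

**Theorem 1.** *Let $1\le W\le K$ and $R\ge1$.*

*(a) For all $\varepsilon,\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-accurate estimator on $\mathcal C(K,W,R)$ whose total number of runs is*
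$$O\left(\frac W{\varepsilon^2}\,\min\left\{L^2R,\;L^5\Big(1+\sqrt{\frac{\varepsilon nK}{W}}\Big)\right\}\right),\qquad L=O\Big(\log\frac{2nK}{\varepsilon\delta}\Big).$$

*(b) Let $n\ge2$, $W\ge2$, and $\varepsilon\le1/200$. Every $(\varepsilon,1/100)$-accurate estimator on $\mathcal C(K,W,R)$ uses, on some member of the class, an expected number of runs that is*
$$\Omega\left(\frac W{\varepsilon^2}\,\min\left\{R,\;1+\sqrt{\frac{\varepsilon K}{W}}\right\}\right).$$

*All implied constants are absolute.*

To compare with the theorem of Konicki et al. (2022), give both methods the same total budget.

**Corollary 1.** *Fix $n\ge2$ and $\delta=1/100$. Let $2\le W\le K$, $c=K/W$, and $m\ge1$. Let $\varepsilon_{TE}$ be the infimum of those $\varepsilon$ for which an $(\varepsilon,\delta)$-accurate estimator on $\mathcal C(K,W,R)$ uses at most $mK$ runs. Up to factors polylogarithmic in $mK$,*
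$$\frac{\varepsilon_{TE}}{\varepsilon_{NF}}\;\asymp\;\frac1{\sqrt c}\,\min\Big\{\sqrt R,\;1+(c/m)^{1/6}\Big\}.$$

If $m\ge c$, the factor $1/\sqrt c$ is attained, up to logarithms, in all iterations and under every exploration rule. If $m<c$ and $R\ge(c/m)^{1/3}$, the best ratio is $c^{-1/3}m^{-1/6}$. The square-root law therefore cannot be extended to iterated EGTA without a restriction.

For example, suppose that two players each add one strategy per iteration, so that $K=R^2$. Up to logarithms, the costs are as follows.

| Method | Number of runs |
|---|---|
| Normal-form EGTA | $R^2/\varepsilon^2$ |
| Fresh | $RW/\varepsilon^2$ |
| Reuse | $W/\varepsilon^2+R\sqrt W/\varepsilon^{3/2}$ |

Accuracy extends to mixtures of restricted strategies by averaging. Hence, in every iteration, a $\zeta$-Nash equilibrium of the published game has true regret at most $2\varepsilon+\zeta$ for each player against restricted deviations. The same bound holds against all deviations once the restricted set contains true best responses to that equilibrium.

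## 5 Conclusions and Future Work

We have determined, up to logarithmic factors, how much simulation a tree model can save when strategies are chosen in response to earlier estimates. The square-root gain survives up to $c\approx m$, and a cube-root gain is optimal beyond it when there are many iterations.

The results are theoretical. The constants and logarithmic factors of Reuse are large, and we do not claim an advantage at the budgets of current experiments. The lower bound uses an exponentially large tree and an adversarial exploration rule. It remains open whether particular best-response dynamics admit a smaller cost, and what the exact logarithmic factors are.

## Appendix A: Omitted Proofs

We use Bernstein's inequality in the following form. Suppose that independent variables deviate from their means by at most $h$ and have total variance at most $v$. Then their sum deviates from its mean by more than $z$ with probability at most $2\exp(-z^2/(2v+2hz/3))$. In particular, the deviation exceeds $\sqrt{2vs}+2hs/3$ with probability at most $2e^{-s}$.

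### A.1 Proofs for Section 2

**Restatement of Proposition 1.** *For a fixed set, (a) the ratio $(1+o(1))/\sqrt c$ is attainable, and (b) $W/(54\varepsilon^2)$ runs are necessary when $\varepsilon\le r_{\min}/12$.*

*Proof.* All sums are over allowed leaves with $r_0(t)>0$.

(a) Run each profile $\lfloor\sqrt m\rfloor$ times. Let $\hat r_0(t)$ be the frequency of $t$ among the runs whose profiles allow it. With probability $1-o(1)$, we have $\hat r_0(t)=(1+o(1))r_0(t)$ for all $t$.

Choose a distribution $\pi$ on $\hat\Sigma$ that maximizes $\sum_t\hat r_0(t)\ln\mu(t)$, where $\mu(t)=\pi\{\sigma:t\in T(\sigma)\}$. The derivative toward any point mass is nonpositive, so
$$\sum_{t\in T(\sigma)}\hat r_0(t)/\mu(t)\le\sum_t\hat r_0(t)\qquad\text{for all }\sigma\in\hat\Sigma.$$
Hence $\sum_t r(t,\sigma)/\mu(t)\le(1+o(1))W$, and $1/\mu(t)=O(W/r_{\min})$.

Draw the profiles of the remaining $(1-o(1))mK$ runs independently from $\pi$. Estimate $U_j(\sigma)$ by averaging
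$$\tfrac12+\mathbf 1[t\in T(\sigma)]\,(\bar u_j-\tfrac12)/\mu(t).$$
These terms are unbiased, are bounded independently of $m$, and have variance at most $(1+o(1))W/4$. Apply Bernstein's inequality with failure probability $(1-o(1))\delta/(nK)$ for each payoff.

(b) Let all payoffs be Bernoulli$(1/2)$. Let $B_\sigma$ be the expected number of runs of $\sigma$, and assume that $B=\sum_\sigma B_\sigma$ is finite. Put $x(t)=\sum_{\sigma:t\in T(\sigma)}B_\sigma$. Every $x(t)$ is positive. Otherwise, raising $u_1(t)$ by $1/4$ would change a payoff by at least $3\varepsilon$ without changing the law of the data.

Put $v(\sigma)=\sum_tr(t,\sigma)/x(t)$. Since $\sum_\sigma B_\sigma v(\sigma)=W$, some $\sigma$ has $v:=v(\sigma)\ge W/B$. For $t\in T(\sigma)$, raise $u_1(t)$ by
$$\Delta(t)=\frac{3\varepsilon}{v\,x(t)}\le\frac{3\varepsilon}{r_0(t)}\le\frac14.$$
This raises $U_1(\sigma)$ by $3\varepsilon$.

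For $\Delta\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\Delta))\le3\Delta^2$. By the chain rule, the divergence between the two laws of the data is at most
$$3\sum_{t\in T(\sigma)}r_0(t)x(t)\Delta(t)^2=27\varepsilon^2/v\le27\varepsilon^2B/W.$$
Accuracy forces their total variation distance to be at least $1/2$. Pinsker's inequality then gives $27\varepsilon^2B/W\ge1/2$. ∎

### A.2 Proofs for Section 3

**Restatement of Proposition 2.** *We have $\mathbb EY_0=1-b$, each payoff is underestimated in expectation by at most $b$, and the second moments sum to at most $b/\Lambda$.*

*Proof.* The expected number of runs that end at $t$ is $r_0(t)x(t)$. With $u_0=1$, this gives
$$\mathbb EY_j(\sigma)=\sum_tr(t,\sigma)u_j(t)\frac{x(t)}{x(t)+\Lambda},$$
which proves the first two claims. The second moments sum to at most $\sum_tr(t,\sigma)x(t)/(x(t)+\Lambda)^2\le b(\sigma)/\Lambda$. ∎

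For the next proof, define
$$\psi(g)=\max_{0\le z\le2}\big\{zg-\tfrac12(z-1)^2\big\}.$$
Then $\psi(0)=0$, and $\psi'=w$ is $1$-Lipschitz.

**Lemma 1.** *Let $\mathcal P,\mathcal Q$ be probability measures with $\mathcal P(E)\le2\mathcal Q(E)+\delta'$ for all events $E$. If $|g|\le G$, then*
$$\mathbb E_{\mathcal Q}\psi(g)\ge\mathbb E_{\mathcal P}g-2\,\mathrm{KL}(\mathcal Q\|\mathcal P)-G\delta'.$$

*Proof.* Let $p,q$ be densities. Take $z=\min\{p/q,2\}$ in the definition of $\psi$. Since $\int(p-2q)_+\le\delta'$,
$$\mathbb E_{\mathcal Q}\psi(g)\ge\int g\min\{p,2q\}-\tfrac12\mathbb E_{\mathcal Q}(z-1)^2\ge\mathbb E_{\mathcal P}g-G\delta'-\tfrac12\mathbb E_{\mathcal Q}(z-1)^2.$$
The function $f(s)=s-1-\ln s$ increases on $[1,\infty)$ and is at least $(s-1)^2/4$ on $(0,2]$. Since $\mathbb E_{\mathcal Q}[p/q]\le1$,
$$\mathrm{KL}(\mathcal Q\|\mathcal P)\ge\mathbb E_{\mathcal Q}f(p/q)\ge\mathbb E_{\mathcal Q}f(z)\ge\tfrac14\mathbb E_{\mathcal Q}(z-1)^2.\qquad∎$$

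**Restatement of Proposition 3.** *If $2^L\ge4kM/\delta$ and (V) and (S) hold, then with probability at least $1-\delta$ all answers of Cascade have error at most $300L^{3/2}$.*

*Proof.* Condition on the analyst's private randomness. Note that $L\ge3$. The *record* $\mathbf d=(d_i^\ell)$ determines all answers, queries, and steps $\eta_i^\ell$. Put
$$S_i=\sum_{\ell=1}^{L-1}2^\ell(d_i^\ell)^2,\qquad S=\mathbb E\sum_iS_i.$$
We will show that $S\le k/50$, so that the last fold is unlikely ever to affect the record.

**Step 1: deterministic bounds.** Let $\bar y_i^\ell$ be $y_i^\ell$ without its noise, so that $|\bar y_i^\ell|\le2M$. Because we round toward zero and each noise term is at most $\tau/4$ in magnitude,
$$d_i^\ell(\bar y_i^{\ell+1}-\bar y_i^\ell)\ge\tau(d_i^\ell)^2-\tfrac\tau2|d_i^\ell|\ge\tfrac\tau2(d_i^\ell)^2.$$
Hence $\tau|d_i^\ell|\le8M$ and $|\eta_i^\ell|\le M$.

For any numbers $z^1,\dots,z^L$, the definition of $\eta$ gives
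$$\sum_{\ell=1}^L2^\ell\eta_i^\ell z^\ell=-\frac\tau{12}\sum_{\ell=1}^{L-1}2^\ell d_i^\ell(z^{\ell+1}-z^\ell).$$
Together with $(e-e'/2)^2\le2e^2+e'^2/2$, this yields
$$\sum_\ell2^\ell\eta_i^\ell=0,\qquad\sum_\ell2^\ell\eta_i^\ell\bar y_i^\ell\le-\frac{\tau^2}{24}S_i,\qquad\sum_\ell2^\ell(\eta_i^\ell)^2\le\frac{\tau^2}{48}S_i.\tag{3}$$

**Step 2: stability in one seed.** Fix all seeds except $\omega_a^\ell$, and consider two values $\omega,\omega'$ for it. Suppose first that the noise is not clipped. Given all earlier vectors $y$, the conditional means of the $i$th vector differ only in coordinate $\ell$. The difference $h_i$ satisfies $|h_i|\le2|\phi_{i,a}(\omega)|+2|\phi_{i,a}(\omega')|$. By (S), $\sum_ih_i^2/400\le\nu:=1/(25L)$.

Under $\omega$, the log-likelihood ratio of the whole sequence is $\sum_ih_i\xi_i^\ell/400+\sum_ih_i^2/800$. The second sum is less than $\ln2-1/2$. The $h_i$ are predictable, so the first sum is sub-Gaussian with variance proxy $\nu$. It exceeds $1/2$ with probability at most $e^{-25L/8}$. Outside this event, the likelihood ratio is at most $2$.

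Clipping changes an execution with probability at most $2kLe^{-5.12L}$. For the actual algorithm and every set $E$ of records, it follows that
$$\Pr(\mathbf d\in E\mid\omega)\le2\Pr(\mathbf d\in E\mid\omega')+e^{-25L/8}+6kLe^{-5.12L}.$$
Since $6kL\le2^{2L}$ and $L\ge3$, the last two terms sum to at most $\delta':=2^{-4L}$.

Let $\mathcal Q_a^\ell$ be the joint law of $(\omega_a^\ell,\mathbf d)$, and let $\mathcal P_a^\ell$ be the product of its marginals. Averaging the last inequality gives, for all events $E$,
$$\mathcal Q_a^\ell(E)\le2\mathcal P_a^\ell(E)+\delta',\qquad\mathcal P_a^\ell(E)\le2\mathcal Q_a^\ell(E)+\delta'.\tag{4}$$

**Step 3: disagreements lower a potential.** Define the following functions of a seed value and a record:
$$g_a^\ell=\sum_i\eta_i^\ell\phi_{i,a}(\omega),\qquad F_a^\ell=\sum_i(\eta_i^\ell)^2\phi_{i,a}(\omega)^2.$$
By (S), $|g_a^\ell|\le M\sqrt k$ and $0\le F_a^\ell\le M^2$. At the actual seed, $g_a^\ell$ is the final state of the algorithm. Let
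$$\Phi=\sum_\ell2^\ell\sum_a\mathbb E_{\mathcal Q_a^\ell}\psi(g_a^\ell).$$

Along every execution, smoothness of $\psi$ gives
$$\sum_a\psi(g_a^\ell)\le\sum_i\eta_i^\ell\bar y_i^\ell+\tfrac12\sum_aF_a^\ell.$$
By (4) and (V),
$$\sum_a\mathbb E_{\mathcal Q_a^\ell}F_a^\ell\le2\,\mathbb E\sum_i(\eta_i^\ell)^2+M^3\delta'.$$
Combining these bounds with (3), we obtain
$$\Phi\le-\frac{\tau^2}{48}S+2^LM^3\delta'\le-\frac{\tau^2}{48}S+1.\tag{5}$$

**Step 4: lowering the potential requires information.** Write $I$ for mutual information and $H$ for entropy, both in nats. Let $I_\ell$ be the mutual information between fold $\ell$ and $\mathbf d$. Since the seeds are independent,
$$\sum_a\mathrm{KL}(\mathcal Q_a^\ell\|\mathcal P_a^\ell)=\sum_aI(\omega_a^\ell;\mathbf d)\le I_\ell.$$
Also, $\sum_a\mathbb E_{\mathcal P_a^\ell}g_a^\ell=\mathbb E\sum_i\eta_i^\ell\theta_i$. By the first identity in (3), these terms cancel when summed with weights $2^\ell$. Lemma 1 therefore gives
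$$\Phi\ge-2\sum_\ell2^\ell I_\ell-2^{L+1}M^2\sqrt k\,\delta'\ge-2\sum_\ell2^\ell I_\ell-1.\tag{6}$$

**Step 5: information requires disagreements.** Write $\mathbf d^\ell=(d_i^\ell)_i$, with $\mathbf d^L$ empty. Given the other folds and all the noise, the pair $(\mathbf d^{\ell-1},\mathbf d^\ell)$ determines the whole record. Indeed, the past record determines the next query and the weights of the other folds, and hence every next entry that does not involve $y^\ell$.

The conditioning variables are independent of fold $\ell$, so conditioning on them cannot decrease $I_\ell$. Thus $I_\ell\le H(\mathbf d^{\ell-1})+H(\mathbf d^\ell)$.

Each $d_i^0$ takes at most $M+1\le2^L$ values, so $H(\mathbf d^0)\le kL$. For any integer random variable $d$, Gibbs' inequality gives
$$H(d)\le L\,\mathbb Ed^2+\ln\sum_{z\in\mathbb Z}e^{-Lz^2}\le L\,\mathbb Ed^2+3e^{-L}.$$
Consequently,
$$\sum_{\ell=1}^L2^\ell I_\ell\le2H(\mathbf d^0)+3\sum_{\ell=1}^{L-1}2^\ell H(\mathbf d^\ell)\le2kL+3LS+9k.$$
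With (5) and (6), this gives $(\tau^2/48-6L)S\le24kL$. Since $\tau^2=65536L$, we conclude that $S\le k/50$.

**Step 6: accuracy.** By Markov's inequality, $\mathbf d^{L-1}\ne0$ with probability at most $S/2^{L-1}\le\delta/2$.

Consider a second execution, with the same seeds and noise, in which every $d_i^{L-1}$ is forced to be zero. Its queries are independent of fold $L$. By (V), (S), and Bernstein's inequality, they all satisfy
$$\Big|\sum_a\phi_{i,a}(\omega_a^L)-\theta_i\Big|\le3\sqrt L,$$
except with probability at most $2ke^{-3L/2}\le\delta/2$.

When $\mathbf d^{L-1}=0$, the two executions coincide and all weights in fold $L$ stay equal to $1$. By telescoping, each answer is within $L\tau$ of $y_i^L$. Its error is therefore at most $L\tau+\tau/4+3\sqrt L\le300L^{3/2}$. ∎

### A.3 Proofs for Section 4

**Restatement of Theorem 1(a).** *With probability at least $1-\delta$, Fresh is accurate and uses $O(L^2RW/\varepsilon^2)$ runs. With probability at least $1-\delta$, Reuse is accurate and uses $O(L^5\gamma W/\varepsilon^2)$ runs.*

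The theorem follows by choosing the procedure with the smaller bound, and halting it if it would exceed that bound.

*Proof for Fresh.* Call one pass through the loop a *phase*, and condition on everything before it. By Proposition 2 and Bernstein's inequality, each sum $Y_j(\sigma)$ satisfies
$$|Y_j-\mathbb EY_j|\le\sqrt{2bL/\Lambda}+L/\Lambda\le b/2+\varepsilon/16,$$
except with probability $2e^{-L}$. Over the first $K$ phases, the total failure probability is at most $2(n+1)K^2e^{-L}\le\delta$. Assume that no failure occurs.

If $\sigma$ is removed, then $b/2\le\varepsilon/4+\varepsilon/16$. Its payoff errors are thus at most $3b/2+\varepsilon/16\le\varepsilon$. Conversely, every profile with $b\le\varepsilon/8$ is removed.

Let $\mu(t)$ be the fraction of $F$ that allows $t$, so that $x(t)=B\mu(t)$. The average deficit over $F$ is
$$\sum_tr_0(t)\mu(t)\frac{\Lambda}{B\mu(t)+\Lambda}\le\frac{\Lambda W}{B}\le\frac\varepsilon{16}.$$
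Each phase therefore removes at least half of $F$. There are at most $K$ phases in total, and at most $1+\log_2K\le L$ in each iteration. The cost is at most $RLB=O(L^2RW/\varepsilon^2)$. ∎

*Proof for Reuse.* Regard the exploration rule and the control flow of Reuse together as the analyst of Proposition 3. The open slots, their profiles, and the function $x$ depend only on earlier answers and the rule's randomness. In particular, $x$ counts rates and does not depend on the coins. Pad the sequence of queries with zero queries to length $k$.

**Step 1: condition (S).** Fix any answer sequence, a slot, and a value of its seed. If the slot is never opened or its coin fails, it contributes zero to every query. Otherwise it yields one fixed leaf $t$, and it contributes only to calls whose profile allows $t$.

Each such call raises $x(t)$ by $\lambda/\gamma$ before forming its query. At the $i$th such call, therefore, $x(t)\ge i\lambda/\gamma$. Since $\beta>\varepsilon/4$ throughout, the squared contributions of the slot sum to at most
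$$\frac{4\lambda}\varepsilon\sum_{i\ge1}\frac1{(i\lambda/\gamma+\lambda\gamma)^2}\le\frac{4\lambda}\varepsilon\cdot\frac1{(\lambda/\gamma)(\lambda\gamma)}=\frac4{\varepsilon\lambda}\le\frac1L.$$

**Step 2: condition (V) and accuracy.** By Proposition 2, the second moments of a query sum to at most $(\lambda/\beta)\,b(\sigma)/(\lambda\gamma)$. So (V) holds whenever $b(\sigma)\le\beta$.

For the analysis, modify the analyst so that it asks only zero queries from the first call at which $b(\sigma)>\beta$. This is legitimate because the analyst may know the true game. The modified analyst always satisfies (V) and (S). As $M\le2k\lambda\gamma$, Proposition 3 applies with failure probability $\delta/2$.

Work on its success event. Until the modification takes effect, each call to Ask returns the corresponding expectation in Proposition 2 with error at most $A\sqrt{\beta/\lambda}\le\beta/8$.

For each new profile, $b\le1=\beta$ initially, and opening slots can only lower $b$. The value $\beta$ is halved only when $b\le3\beta/8+\beta/8=\beta/2$. By induction, $b\le\beta$ at every call, so the modification never takes effect. Each published payoff has error at most $b+\beta/8\le9\varepsilon/16$.

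**Step 3: the number of calls.** A batch is opened only when
$$b(\sigma)>3\beta/8-\beta/8>\varepsilon/8.\tag{7}$$
After $i-1$ batches for $\sigma$, we have $b(\sigma)\le1/i$. Hence each profile receives fewer than $8/\varepsilon$ batches. It also causes at most $\log_2(4/\varepsilon)\le\min\{2/\varepsilon,L\}$ halvings. It therefore needs at most $10/\varepsilon+n$ calls, and the limit $k$ is never exceeded.

**Step 4: the number of batches.** We use a logarithmic potential, as in online row sampling (Cohen et al., 2016):
$$\Psi=\sum_tr_0(t)\ln\Big(1+\frac{x(t)}{\lambda\gamma}\Big).$$
It starts at zero and never decreases. Only allowed leaves have positive exposure, and $x(t)\le2k\lambda\gamma$. Hence $\Psi\le W\ln(1+2k)\le WL$.

Since $\ln(1+z)\ge z\ln2$ on $[0,1]$, inequality (7) shows that a batch for $\sigma$ raises $\Psi$ by
$$\sum_tr(t,\sigma)\ln\Big(1+\frac{\lambda\gamma}{x(t)+\lambda\gamma}\Big)\ge b(\sigma)\ln2>\frac\varepsilon{12}.$$
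There are thus at most $12WL/\varepsilon$ batches in the entire execution. Across the $L$ folds, they cost at most $12L^2\lambda\gamma W/\varepsilon$ runs.

**Step 5: the remaining runs.** By Steps 3 and 4, there are at most $k'=K(n+L)+12WL/\varepsilon$ calls. The slots of rate $1/\gamma$ for the first $\min\{k,\lfloor k'\rfloor\}$ calls were reserved in advance. Their number of heads over all folds is therefore binomial, with mean at most $L\lambda k'/\gamma$.

A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. With probability at least $1-\delta/2$, the number of heads is thus at most $2L\lambda k'/\gamma+\ln(2/\delta)$. Since $nK\le\gamma^2W/\varepsilon$, this is also $O(L^2\lambda\gamma W/\varepsilon)$. Substituting $\lambda=O(L^3/\varepsilon)$ completes the proof. ∎

**Restatement of Theorem 1(b).** *For $n\ge2$, $2\le W\le K$, and $\varepsilon\le1/200$, every $(\varepsilon,1/100)$-accurate estimator needs $\Omega\big(W\varepsilon^{-2}\min\{R,1+\sqrt{\varepsilon K/W}\}\big)$ runs in expectation in the worst case.*

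*Proof.* If $\varepsilon K<W$, apply Proposition 1(b) to a game in which Player 1 chooses among $\lfloor W\rfloor$ leaves. Assume from now on that $\varepsilon K\ge W$, and set
$$p=100\varepsilon\le\tfrac12,\qquad J=\Big\lfloor\frac{W-1}{2p}\Big\rfloor,\qquad\rho=\min\Big\{R,\Big\lceil\sqrt{\varepsilon K/W}\Big\rceil\Big\},\qquad D=2500\rho.$$
Then $W/(8p)\le J\le W/(2p)$ and $J\rho^2\le K$. It suffices to prove a lower bound of $\Omega(W\rho/\varepsilon^2)$.

In each of $J$ subgames, we run a fingerprinting attack masked by one-time pads, following Hardt and Ullman (2014) and Steinke and Ullman (2015). We give the full argument because our estimator can collect data adaptively.

**The game.** With probability $1-p$, Nature ends the game at once with payoff zero. Otherwise play proceeds as follows.

1. Player 1 chooses a region $y\in\{1,\dots,J\}$.
2. Nature draws a signal $(v,\kappa)\in\{1,\dots,D\}\times\{0,1\}^{\rho^2}$.
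3. Player 2 observes $(y,v,\kappa)$ and chooses a bit, which is the payoff of every player.

Any further players have no moves. In region $y$, the *type* $v$ is uniform and $\kappa$ equals a fixed key $\kappa_{y,v}$. The keys are part of Nature's unknown distribution. We draw them independently and uniformly, and bound the average cost.

**The exploration rule.** All $J$ strategies of Player 1 are present from the start. In each of $\rho$ iterations, the rule adds $\rho$ strategies for Player 2. Each pair $(y,v)$ starts *active*, with score zero.

To form strategy $i\in\{1,\dots,\rho^2\}$, draw independent uniform biases $\pi_{y,i}\in[0,1]$, and then independent bits $X_{y,v,i}\sim\mathrm{Ber}(\pi_{y,i})$. Set
$$Z_{y,v,i}=(\kappa_{y,v})_i\oplus\big(X_{y,v,i}\,\mathbf 1[(y,v)\text{ is active}]\big).$$
At $(y,v,\kappa)$, strategy $i$ plays $\kappa_i\oplus Z_{y,v,i}$. The payoff of profile $(y,i)$ is then $p\,q_{y,i}$, where
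$$q_{y,i}=\frac1D\sum_{v\text{ active}}X_{y,v,i}.$$

Take Player 1's payoff for $(y,i)$ as published in this iteration, divide it by $p$, and clip it to $[0,1]$. Call the result $a_{y,i}$. For each new $i$, the rule adds $a_{y,i}(X_{y,v,i}-\pi_{y,i})$ to the score of each active pair. At the end of the iteration, it permanently deactivates every pair whose score has magnitude at least $5\rho$. Scores therefore never exceed $6\rho$ in magnitude.

There are at most $K$ profiles and $R$ iterations, and the width is at most $1-p+2pJ\le W$. So the instance belongs to the class.

Fix a region and drop the index $y$. Let $\Gamma_v$ be the final score of type $v$, and let $V$ be the number of runs that reach the region. We claim that $\mathbb EV\ge\rho/120$. In proving this, we may assume that $\mathbb EV\le\rho$.

**Step 1: accurate estimates raise the total score.** We use the fingerprinting identity in the form of Bun et al. (2017). Fix $i$, and condition on all underlying randomness except $\pi_i$ and $(X_{v,i})_v$. The active set is then fixed, and $a_i$ is a function of its bits. For $h(\pi)=\mathbb E[a_i\mid\pi_i=\pi]$, differentiation gives
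$$\mathbb E\Big[a_i\sum_{v\text{ active}}(X_{v,i}-\pi_i)\;\Big|\;\pi_i=\pi\Big]=\pi(1-\pi)h'(\pi).$$
Integrating by parts, the average over $\pi$ is
$$\int_0^1(2\pi-1)h(\pi)\,d\pi\ge\frac16-\int_0^1|h(\pi)-\pi|\,d\pi.$$
Removing the conditioning and summing over $i$, we obtain
$$\sum_v\mathbb E\Gamma_v\ge\sum_{i=1}^{\rho^2}\Big(\frac16-\mathbb E|a_i-\pi_i|\Big).\tag{8}$$

**Step 2: unseen types gain nothing on average.** Fix $v$. Let $E_i$ be the event that $v$ is active when strategy $i$ is formed, and that no run has drawn $v$ in this region by the end of that iteration. Put
$$\Delta_i=\mathbf 1_{E_i}\,a_i(X_{v,i}-\pi_i),\qquad\Gamma_v'=\sum_i\Delta_i.$$

Condition on all underlying randomness except the two bits $X_{v,i}$ and $(\kappa_v)_i$, and also on their exclusive-or. Because the key bit is uniform, $X_{v,i}$ is still $\mathrm{Ber}(\pi_i)$. Two executions are consistent with this conditioning. If $E_i$ holds in either one, the estimator has the same view in both through the end of that iteration, since it sees the two bits only through $Z_{v,i}$.

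The conditioning therefore determines $E_i$. On $E_i$, it also determines $a_i$ and every $\Delta_{i'}$ with $i'<i$. Hence the $\Delta_i$ have mean zero and are pairwise orthogonal, which gives
$$\mathbb E\Gamma_v'=0,\qquad\mathbb E(\Gamma_v')^2\le\rho^2/4.$$

The variable $\Gamma_v'$ is either zero or the score of $v$ at the end of some iteration, so $|\Gamma_v-\Gamma_v'|\le12\rho$. If $v$ is never drawn, then $\Gamma_v=\Gamma_v'$. At most $V$ types are drawn, and so
$$\sum_v\mathbb E\Gamma_v\le12\rho\,\mathbb EV.\tag{9}$$

**Step 3: few types are deactivated.** A deactivated type either is drawn in some run or has $|\Gamma_v'|\ge5\rho$. By Chebyshev's inequality, the expected fraction of deactivated types is at most $\mathbb EV/D+1/100\le2/100$. Therefore
$$\mathbb E|q_i-\pi_i|\le\frac2{100}+\frac1{2\sqrt D}\le\frac3{100}.$$
Accuracy gives $\mathbb E|a_i-q_i|\le\varepsilon/p+1/100=2/100$. Now (8) and (9) yield
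$$\rho^2\Big(\frac16-\frac1{20}\Big)\le12\rho\,\mathbb EV,$$
which proves the claim.

**Step 4: summing over regions.** Each run passes the first chance node with probability $p$, whatever the profile and the history. It then enters exactly one region. The expected total number of runs is therefore at least
$$\frac{J\rho}{120p}\ge\frac{W\rho}{960p^2}=\Omega\Big(\frac{W\rho}{\varepsilon^2}\Big).$$
Some choice of keys attains this average. ∎

**Restatement of Corollary 1.** *With $mK$ runs, the optimal ratio of errors is $c^{-1/2}\min\{\sqrt R,1+(c/m)^{1/6}\}$, up to logarithmic factors.*

*Proof.* Since $K=cW$, Theorem 1 shows that, up to logarithmic factors, accuracy $\varepsilon\le1/200$ is achievable exactly when
$$\varepsilon^{-2}\min\{R,\,1+\sqrt{\varepsilon c}\}\le mc.$$
Up to constants, the least solution is
$$\varepsilon_*=\min\Big\{\sqrt{\frac R{mc}},\;\frac1{\sqrt{mc}}+\frac1{m^{2/3}c^{1/3}}\Big\}.$$
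The restrictions on $\varepsilon$ in the theorem affect only constants, because $\varepsilon_*\le2$ and error $1$ needs no runs. Also, $\varepsilon_*\ge(mK)^{-1/2}$, so $L=O(\log(mK))$. Dividing by $\varepsilon_{NF}=\tilde\Theta(m^{-1/2})$ gives the result. ∎
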